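# Float Pool Design under Absenteeism: Sharp Bounds on Cross-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryu and Jiang's distributionally robust nurse staffing model measures cross-training by the number of pairs of hospital units that share a float pool. We bound the number of pairs needed to match the worst-case cost of one hospital-wide pool. We assume that pool sizes can be chosen freely, and that all pools have the same wage and the same show-up rate function, which does not increase with pool size. Suppose that the $J$ units pay $K\ge2$ distinct prices for temporary nurses. If the demand data consist of supports and means, or determine each marginal distribution, then $(K-1)J-\binom K2$ pairs always suffice. This number is exact for every price vector. On some instances with endogenous absenteeism, a design with fewer pairs saves nothing, and disjoint pools save nothing until all $\binom J2$ pairs are trained. For arbitrary marginal moments, the worst case is still $\Theta(KJ)$ among instances whose hospital-wide pool employs at least $J/(K+1)$ nurses. Finally, even with demands of at most two nurses per unit, disjoint pools may need a size exponential in $K$.

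## 1 Introduction

A float nurse can be sent to whichever of several units is short of staff, provided that the nurse has been trained in all of them. A hospital therefore has to weigh the savings from float pools against the training they require.

Ryu and Jiang [12] formulate this trade-off in two steps. Their distributionally robust nurse staffing model (DRNS) minimizes the worst-case expected cost when demand is random and attendance depends on the staffing level. Their optimal pool design model (OPD) then looks for disjoint pools that meet a cost target with the fewest cross-trained pairs of units. In their experiments, 4 pairs for 5 units and 5 pairs for 10 units match the cost of a single pool covering the hospital. They conclude that very sparse designs capture most of the value of flexibility.

We determine how far this finding can be turned into a guarantee. The answer depends on the number $K$ of distinct prices for temporary nurses and on whether pools may overlap. Under the assumptions of Section 2, overlapping pools need at most $K-1$ pairs per unit. The disjoint pools of (OPD) can need every pair as soon as $K=2$.

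### 1.1 Literature Review

The study of sparse flexibility goes back to Jordan and Graves [6]. Expander designs [4, 3] approximate full flexibility with few links. Li, Niu, Wei and Xu [8] show that random regular graphs attain the asymptotically optimal degree, with guarantees that cover a class of correlated demands. Wang and Zhang [16] bound the performance of chains from moment information, and Wang, Wang and Zhang [15] compare designs in the worst case when profit margins differ. These papers treat capacities as given and count links between resources and demands. In (OPD), capacities are chosen together with the design, and a pool of $h$ units costs $\binom h2$ pairs.

Capacities are decisions in the newsvendor networks of Van Mieghem [14] and of Bassamboo, Randhawa and Van Mieghem [1]. The closest idea is in [14]: for two products with different margins, flexible capacity can be valuable even under perfectly positively correlated demand. Our lower bounds for $K\ge2$ use this effect. We are not aware of earlier worst-case bounds on the objective of (OPD).

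Several tools are classical. Lemmas 1 and 2 adapt the threshold bound of Meilijson and Nádas [11] to several prices and to absent pool nurses. Worst-case distributions in which all shortages rise together are familiar from two-stage problems with supermodular recourse [9]. Algorithm 1 is a flow decomposition in the spirit of the north-west corner rule. Theorem 3 uses the vertex argument of Beck and Fiala [2]. Theorem 4(a) uses the pigeonhole argument on partial sums found in [7, 5].

Our contributions are as follows. All of them concern identical pools of free size whose show-up rate does not increase with size (Assumption 1). Items 1 and 4 also assume that only supports and means are known, or that the marginal demand distributions are known (Assumption 2).

1. We construct overlapping pools with $(K-1)J-\binom K2$ pairs that cost no more than one hospital-wide pool. Staffing is integral, and the absenteeism of unit nurses may depend on staffing in any way.
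2. For every price vector with $K\ge2$, we give an instance on which this many pairs are needed to save anything, and disjoint pools need all $\binom J2$. The attainable saving there is small. A second family, with suitably spread prices, gives comparable bounds when flexibility saves a constant fraction of the total cost.
3. For arbitrary marginal moments, $7J\max\{K+1,J/n\}$ pairs suffice, where $n\ge1$ is the optimal size of the hospital-wide pool. Neither term can be dropped.
4. If no demand exceeds $M\ge2$, disjoint pools of at most $(2M)^{K-1}$ units suffice. For $K\ge2$, pools of more than $M^{K-1}$ units can be necessary.

Section 2 states the model. Sections 3 and 4 give the upper and lower bounds, Section 5 treats general moments and small units, and Section 6 concludes. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$, and $x(A)=\sum_{j\in A}x_j$. The indicator of an event is $\mathbf 1\{\cdot\}$. A tilde marks random demand, attendance and shortage.

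## 2 Distributionally Robust Staffing and Pool Design

We use the version of [12] in which the price $c^{\rm x}_j>0$ of a temporary nurse depends on the unit $j\in[J]$. A *structure* $\mathcal P=(P_1,\dots,P_I)$ is a list of nonempty subsets of $[J]$, called pools. The number of pools is free, and a pool may consist of one unit.

The hospital schedules $w_j$ nurses in unit $j$ and $y_i$ nurses in pool $i$. Of these, $\tilde w_j$ and $\tilde y_i$ show up, and unit $j$ needs $\tilde d_j$ nurses. The cost of temporary nurses is

$$
V=\min\Big\{\sum_j c^{\rm x}_jx_j:\ x_j+\sum_{i:\,j\in P_i}z_{ij}\ge\tilde d_j-\tilde w_j\ \ \forall j,\quad \sum_{j\in P_i}z_{ij}\le\tilde y_i\ \ \forall i,\quad x,z\ge0\text{ integer}\Big\}.
$$

By [12, Lemma 1], integrality can be dropped. Linear programming duality then gives

$$
V=\max_{0\le\alpha\le c^{\rm x}}\Big\{\sum_j\alpha_j(\tilde d_j-\tilde w_j)-\sum_i\tilde y_i\max_{j\in P_i}\alpha_j\Big\}.\tag{1}
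$$

The ambiguity set $\mathcal D(w,y)$ consists of all joint distributions of integers $\tilde d_j\in[d^{\rm L}_j,d^{\rm U}_j]$, $\tilde w_j\in[0,w_j]$ and $\tilde y_i\in[0,y_i]$ such that

$$
\mathbb E[\tilde d_j^{\,q}]=\mu_{jq}\ \ (q\in[Q]),\qquad \mathbb E[\tilde w_j]=f_j(w_j),\qquad \mathbb E[\tilde y_i]=g(y_i).
$$

As in [12], it is taken to be nonempty. With wages $c^{\rm w}_j\ge0$ and $c^{\rm y}>0$, the optimal value of (DRNS) is

$$
Z(\mathcal P)=\min_{w,y}\Big\{\sum_jc^{\rm w}_jw_j+c^{\rm y}\sum_iy_i+\sup_{\mathbb P\in\mathcal D(w,y)}\mathbb E_{\mathbb P}[V]\Big\}.
$$

**Assumption 1.** The vector $w$ ranges over a finite subset of $\mathbb Z_+^J$, and $y$ ranges over $\mathbb Z_+^I$. All pools have the same wage $c^{\rm y}$ and the same function $g$. The show-up rate $g(n)/n$ is nonincreasing in $n\ge1$.

A constant show-up rate qualifies, and the functions $f_j$ are unrestricted. Our exact upper bound needs one more condition.

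**Assumption 2.** Either $Q=1$, or the support and moments of each $\tilde d_j$ determine its distribution.

Let $Z_0^\star$ be the optimal cost without pools, and let $Z_1^\star$ be the optimal cost with the single pool $[J]$. For $\varphi\in(0,1]$, the target

$$
T_\varphi=Z_0^\star-\varphi(Z_0^\star-Z_1^\star)
$$

asks for a fraction $\varphi$ of the value of flexibility.

A *pair* of $\mathcal P$ is a set of two units that lie in a common pool. Let $\#(T)$ be the least number of pairs of a structure with $Z(\mathcal P)\le T$. Let $\#_{\rm D}(T)$ be the same minimum over structures with disjoint pools. Thus $\#_{\rm D}(T)$ is the quantity that (OPD) minimizes, with no limit on the number of pools.

Let $p_1<\dots<p_K$ be the distinct prices, and put $p_0=0$ and $\Delta_k=p_k-p_{k-1}$. The *class* $L_k$ consists of the units with price $p_k$, and $k(j)$ is the class index of unit $j$. Finally, set

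$$
S_k=L_k\cup\dots\cup L_K,\qquad B(J,K)=(K-1)J-\binom K2 .
$$

## 3 Upper Bound: Overlapping Pools

### 3.1 Reduction to $K$ Deployments

A hospital-wide pool can deploy its nurses in any way. We show that only $K$ deployments matter for its worst-case cost, one for each price.

A *plan* is an array $u_{jk}\ge0$, indexed by $k\in[K]$ and $j\in S_k$. Its *level* $k$ describes a deployment to the units with price at least $p_k$. A plan is *nested* if $u_{j1}\le\dots\le u_{j,k(j)}$ for every $j$. Let $U(n)$ be the set of plans in which every level sums to at most $n$.

A staffed structure $(\mathcal P,y)$ *supports* $u$ if, for every $k$, there are real numbers $z^k_{ij}\ge0$, indexed by $j\in P_i\cap S_k$, with

$$
\sum_iz^k_{ij}=u_{jk}\quad(j\in S_k),\qquad \sum_jz^k_{ij}\le y_i\quad(i\in[I]).
$$

It then supports every smaller plan as well.

Fix $w$, and let $\tilde s_j=[\tilde d_j-\tilde w_j]_+$ be the shortage in unit $j$. Let $\mathcal M_j$ be the polytope of distributions of $(\tilde d_j,\tilde w_j)$ with the prescribed support and moments. For $a\in[0,1]$ and $\mathbf P=(\mathbb P_j)_j\in\prod_j\mathcal M_j$, define

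$$
\Phi_a(u,\mathbf P)=\sum_{k=1}^K\Delta_k\sum_{j\in S_k}\Big(\mathbb E_{\mathbb P_j}[\tilde s_j-u_{jk}]_++a\,u_{jk}\Big),\qquad \Phi_a(u)=\max_{\mathbf P}\Phi_a(u,\mathbf P).
$$

**Lemma 1.** If $(\mathcal P,y)$ supports $u$ and $g(y_i)\ge(1-a)y_i$ for all $i$, then $\sup_{\mathbb P\in\mathcal D(w,y)}\mathbb E_{\mathbb P}[V]\le\Phi_a(u)$.

*Proof:* See Appendix A. ∎

**Lemma 2.** Consider one pool of $n$ nurses that covers all units. Let $a=1-g(n)/n$, with $a=0$ if $n=0$. Then

$$
\sup_{\mathbb P\in\mathcal D(w,n)}\mathbb E_{\mathbb P}[V]=\min_{u\in U(n)}\Phi_a(u),
$$

and a nested plan attains the minimum. Under Assumption 2, this plan can also be taken integral, with $u_{jk}\le d^{\rm U}_j$.

*Proof:* See Appendix B. ∎

The proof allows empty classes, so Lemma 2 also applies to a pool on any subset of the units. The ambiguity set constrains only marginals. Hence the worst-case cost of a disjoint structure is the sum of the worst-case costs of its pools, where the unpooled units count as a pool with no nurses.

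### 3.2 A Sparse Structure That Supports a Nested Plan

Let $v$ be a nested plan in which every level sums to exactly $n$, and put $v_{j0}=0$. Build a network on the nodes $0,1,\dots,K$. For each unit $j$ and each $\ell\in[k(j)]$, add an arc from $\ell-1$ to $k(j)$ with flow $v_{j\ell}-v_{j,\ell-1}$. We say that $j$ *owns* this arc.

These arcs form a flow of value $n$ from $0$ to $K$. Every arc entering node $k$ is owned by a unit of $L_k$. This lets us decompose the flow while using only one unit of each class at a time.

**Algorithm 1.** Order each class arbitrarily. Let $P_1$ contain the first unit of every class, and set $i=1$ and $y_1=0$. Repeatedly perform the first step that applies.

1. If a unit of $P_i$ has no flow left on its arcs and is not last in its class, replace it by its successor to obtain $P_{i+1}$. Set $y_{i+1}=0$ and increase $i$ by one.
2. If flow remains, find a path from $0$ to $K$ whose arcs have positive flow and are owned by units of $P_i$. Subtract its bottleneck flow along the path, and add that amount to $y_i$.
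3. Stop.

**Lemma 3.** Algorithm 1 is well defined and terminates. It returns $J-K+1$ pools with $B(J,K)$ pairs and $\sum_iy_i=n$, and $(\mathcal P,y)$ supports $v$. If $v$ is integral, so is $y$.

*Proof:* See Appendix C. ∎

**Example 1.** Take the classes $\{1\},\{2,3\},\{4,5\}$ and the following plan for six nurses.

| | Unit 1 | Unit 2 | Unit 3 | Unit 4 | Unit 5 |
|---|---|---|---|---|---|
| Level 1 | 4 | 1 | 0 | 1 | 0 |
| Level 2 | – | 2 | 2 | 1 | 1 |
| Level 3 | – | – | – | 4 | 2 |

Describe a nurse by the units served at the three levels. One run of the algorithm puts $(4,4,4)$, $(2,2,4)$ and $(1,2,4)$ in pool $\{1,2,4\}$. It puts $(1,3,4)$ in pool $\{1,3,4\}$, and it puts $(1,5,5)$ and $(1,3,5)$ in pool $\{1,3,5\}$. These pools have $B(5,3)=7$ pairs.

**Theorem 1.** Under Assumption 1, there is a structure $\mathcal P$ with $J-K+1$ pools, each containing one unit of every class, that has $B(J,K)$ pairs and satisfies

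$$
Z(\mathcal P)\le Z_1^\star+(J-K)c^{\rm y}.
$$

Under Assumptions 1 and 2, it can be chosen with $Z(\mathcal P)\le Z_1^\star$, so $\#(Z_1^\star)\le B(J,K)$.

*Proof:* See Appendix D. ∎

The order within each class is arbitrary. In particular, the guarantee does not require grouping units by absence rate. Prices that are close can also be merged at a small loss.

**Corollary 1.** Under Assumptions 1 and 2, $\#\big((1+\varepsilon)Z_1^\star\big)\le J\log_{1+\varepsilon}(p_K/p_1)$ for every $\varepsilon>0$.

*Proof:* See Appendix D. ∎

The monotonicity in Assumption 1 cannot be removed.

**Example 2.** Let $J\ge2$ units each have price 1, demand exactly 1, and no unit nurses. Let $c^{\rm y}=1-\frac1{2J}$. Put $g(n)=(1-\frac1J)n$ for $n<J$ and $g(n)=n$ otherwise. Pool $i$ reduces the expected cost of temporary nurses by at most $\min\{g(y_i),|P_i|\}$. This exceeds its wages only if $P_i=[J]$, and one such pool with $J$ nurses has net saving $1/2$. Thus $\#(Z_1^\star)=\binom J2$, although $K=1$.

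## 4 Lower Bounds

The number $B(J,K)$ cannot be reduced, even if the hospital asks for only a tiny fraction of the value of flexibility.

**Theorem 2.** Fix any price vector with $K\ge2$ distinct values, any $Q\ge1$, and any $\varepsilon\in(0,\frac1{K+1}]$. There is an instance satisfying Assumptions 1 and 2, with demands $O(J^2\log J)$ and absence rates at most $\varepsilon$, such that $Z_1^\star<Z_0^\star$ and:

(a) every structure with $Z(\mathcal P)<Z_0^\star$ has at least $B(J,K)$ pairs;

(b) the only disjoint structure with $Z(\mathcal P)<Z_0^\star$ is the single pool $[J]$.

*Proof:* See Appendix E. ∎

In this instance, a unit has absence rate $\varepsilon$ when it is understaffed and zero when it is fully staffed. Partial staffing is therefore unattractive, and each unit effectively chooses between its own nurses and the pools. The pools pay off only if all units choose them.

Theorems 1 and 2 determine the whole worst-case trade-off between cost and training.

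**Corollary 2.** Fix a price vector with $K\ge2$, and fix $\varphi\in(0,1]$. Over all instances with these prices that satisfy Assumptions 1 and 2,

$$
\max\#(T_\varphi)=(K-1)J-\binom K2,\qquad \max\#_{\rm D}(T_\varphi)=\binom J2 .
$$

The saving $Z_0^\star-Z_1^\star$ in Theorem 2 is a small part of the total cost. The next result shows that the gap between overlapping and disjoint pools persists when the saving is large.

**Proposition 1.** Let $2\le K\le J$ and $r>1$. There is an instance without absenteeism that satisfies Assumptions 1 and 2, has $K$ prices with $p_K/p_1=(K-1)r^{K-1}$, and has

$$
Z_0^\star-Z_1^\star\ge\tfrac12(1-1/r)Z_0^\star .
$$

For every $\varphi\in(0,1]$, with $\psi=\varphi(1-1/r)$, it satisfies

$$
\#(T_\varphi)\ge\psi(K-1)(J-K+1),\qquad \#_{\rm D}(T_\varphi)\ge\tfrac12\psi^2(J-K+1)^2 .
$$

*Proof:* See Appendix F. ∎

For example, with the two prices 1 and 2, flexibility saves at least a quarter of the cost. Overlapping pools obtain all of this saving with $J-1$ pairs. Disjoint pools need $\Omega(J^2)$ pairs to obtain any fixed fraction of it.

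## 5 Extensions

### 5.1 General Moment Information

Without Assumption 2, the optimal plan can be fractional, and Theorem 1 pays for up to $J-K$ extra nurses. A different construction avoids this cost.

**Theorem 3.** Let Assumption 1 hold, with $Q$ arbitrary. If an optimal one-pool solution has $n\ge1$ pool nurses, then

$$
\#(Z_1^\star)\le7J\max\{K+1,\ J/n\}.
$$

*Proof:* See Appendix G. ∎

If $n=0$, no pools are needed. The instance of Theorem 2 has $n\ge J$, and $B(J,K)\ge(K-1)J/2$. Hence, for every $Q$ and $K\ge2$, the worst case among instances with $n\ge J/(K+1)$ is $\Theta(KJ)$.

The term $J/n$ is also needed in a bound that holds for all $Q$.

**Proposition 2.** Let $Q\ge2$, $n\ge1$ and $J=nQ$. There is an instance satisfying Assumption 1 with $K=1$, optimal one-pool size $n$, and $\#(Z_1^\star)\ge\frac J2\big(\frac Jn-1\big)$.

*Proof:* See Appendix H. ∎

Since $B(J,1)=0$, this also shows that the last claim of Theorem 1 can fail without Assumption 2.

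### 5.2 Disjoint Pools for Small Units

The instances of Section 4 contain large units. When all demands are bounded, disjoint pools of bounded size suffice, but that size grows exponentially in $K$.

**Theorem 4.** Let $M\ge2$ be an integer.

(a) Suppose that Assumptions 1 and 2 hold and $d^{\rm U}_j\le M$ for all $j$. Then some disjoint structure with $Z(\mathcal P)\le Z_1^\star$ has at most $\min\{(2M)^{K-1},KM^K\}$ units in each pool.

(b) Fix any $K\ge2$ distinct prices, and let $J$ be a multiple of $h=1+M+\dots+M^{K-1}$. There is an instance as in (a), without absenteeism, in which every disjoint structure with $Z(\mathcal P)\le Z_1^\star$ puts every unit in a pool of at least $h$ units.

*Proof:* See Appendix I. ∎

For fixed $K\ge2$ and $J$ a multiple of $h$, the worst case of $\#_{\rm D}(Z_1^\star)$ over these instances is therefore $\Theta(JM^{K-1})$. With $M=2$ and $J=2^K-1$, disjoint pools need all $\binom J2$ pairs, while overlapping pools need fewer than $J\log_2J$.

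## 6 Conclusions

Under Assumptions 1 and 2, matching a hospital-wide pool takes exactly $(K-1)J-\binom K2$ cross-trained pairs in the worst case. Sparse designs are thus guaranteed when there are few prices and pools may overlap. No such guarantee holds for disjoint pools with two prices and unrestricted demands, or for any design when all prices differ.

The designs constructed here depend on the data. They match the worst-case expected cost of one pool, and may cost more than that pool under a particular distribution. For general moments, we have not determined the best constant in Theorem 3.

## Appendix A. Proof of Lemma 1

Fix a realization and a vector $\alpha$ feasible in (1). For $A\subseteq[J]$, let $I(A)$ be the set of pools that meet $A$. With $A_t=\{j:\alpha_j>t\}$, the objective of (1) is at most

$$
\int_0^{p_K}\big[\tilde s(A_t)-\tilde y(I(A_t))\big]\,dt .
$$

For $t\in[p_{k-1},p_k)$ we have $A_t\subseteq S_k$.

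Put $\theta_{ik}=\sum_jz^k_{ij}/y_i\in[0,1]$, with $\theta_{ik}=0$ if $y_i=0$. For $A\subseteq S_k$ we have $\sum_{j\in A}u_{jk}\le\sum_{i\in I(A)}\theta_{ik}y_i$. Therefore

$$
\begin{aligned}
\tilde s(A)-\tilde y(I(A))&\le\sum_{j\in A}(\tilde s_j-u_{jk})+\sum_{i\in I(A)}(\theta_{ik}y_i-\tilde y_i)\\
&\le\sum_{j\in S_k}[\tilde s_j-u_{jk}]_++\sum_i\theta_{ik}(y_i-\tilde y_i).
\end{aligned}
$$

The last expression does not depend on $A$. Multiplying it by $\Delta_k$ and summing over $k$ gives an upper bound on $V$. Its second sum has expectation at most $a\sum_i\theta_{ik}y_i=a\sum_{j\in S_k}u_{jk}$. Taking expectations proves the lemma. ∎

## Appendix B. Proof of Lemma 2

The single pool supports every $u\in U(n)$, so Lemma 1 gives "$\le$".

**A coupling for fixed marginals.** Fix $\mathbf P$ and put $\pi_{jm}=\mathbb P_j(\tilde s_j\ge m)$ for integers $m\ge1$. Call $(j,m)$ a *slot* if $\pi_{jm}>a$. Order the slots by decreasing $\pi_{jm}$, breaking ties by increasing $m$ and then by $j$.

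Let $F_k$ consist of the first $n$ slots with $j\in S_k$, or all of them if there are fewer. Let $u_{jk}$ count the slots of unit $j$ in $F_k$. These slots are $(j,1),\dots,(j,u_{jk})$. The plan $u$ is integral, lies in $U(n)$, and has $u_{jk}\le d^{\rm U}_j$. It is nested, because a slot of $F_k$ whose unit lies in $S_{k+1}$ also belongs to $F_{k+1}$. Since $\mathbb E[\tilde s_j-u_{jk}]_+=\sum_{m>u_{jk}}\pi_{jm}$,

$$
\Phi_a(u,\mathbf P)=\sum_k\Delta_k\Big(\mathbb E[\tilde s(S_k)]-\sum_{(j,m)\in F_k}(\pi_{jm}-a)\Big).\tag{2}
$$

Let $\tau$ be uniform on $[0,1)$, and set

$$
\tilde s_j=|\{m:\pi_{jm}>\tau\}|,\qquad \tilde y=n\,\mathbf 1\{\tau\ge a\}.
$$

Draw $(\tilde d_j,\tilde w_j)$ from $\mathbb P_j$ conditioned on this value of $\tilde s_j$. The resulting distribution has marginals $\mathbf P$ and lies in $\mathcal D(w,n)$.

Every feasible recourse solution has cost $\sum_k\Delta_kx(S_k)$ and satisfies

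$$
x(S_k)\ge\tilde s(S_k)-\min\{\tilde s(S_k),\tilde y\}.
$$

When $\tau\ge a$, the slots with $\pi_{jm}>\tau$ form an initial segment of the order. Hence $\min\{\tilde s(S_k),\tilde y\}$ equals the number of slots in $F_k$ with $a\le\tau<\pi_{jm}$. Its expectation is $\sum_{F_k}(\pi_{jm}-a)$. By (2),

$$
\sup_{\mathbb P\in\mathcal D(w,n)}\mathbb E_{\mathbb P}[V]\ge\Phi_a(u,\mathbf P).\tag{3}
$$

**Minimax.** A continuous function on a product of two compact convex subsets of Euclidean spaces, convex in the first argument and concave in the second, satisfies $\min\max=\max\min$ [13]. Apply this to $\Phi_a$, with the nested plans in $U(n)$ as the first set and $\prod_j\mathcal M_j$ as the second. By (3),

$$
\sup\mathbb E[V]\ge\max_{\mathbf P}\min_{u\text{ nested}}\Phi_a(u,\mathbf P)=\min_{u\text{ nested}}\Phi_a(u).
$$

This proves the identity and shows that a nested plan attains the minimum.

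**Integrality.** Under Assumption 2, we claim that one distribution $\mathbb P_j^\circ\in\mathcal M_j$ maximizes $\mathbb E[\chi(\tilde d_j-\tilde w_j)]$ for all convex functions $\chi$ at once.

Take any member of $\mathcal M_j$. Conditionally on $(\tilde d_j,\tilde w_j)$, replace $\tilde w_j$ by a variable on $\{0,w_j\}$ with the same conditional mean. If $Q=1$, then do the same for $\tilde d_j$ with the two ends of its support, as in Madansky's bound [10]. These steps stay in $\mathcal M_j$, and by Jensen's inequality they do not decrease the expectation. Both marginal distributions are now determined by the data, and

$$
\mathbb E[\chi(\tilde d_j-\tilde w_j)]=\mathbb E[\chi(\tilde d_j-w_j)]+\mathbb E\big[(\chi(\tilde d_j)-\chi(\tilde d_j-w_j))\mathbf 1\{\tilde w_j=0\}\big].
$$

The difference $\chi(d)-\chi(d-w_j)$ is nondecreasing in $d$. So the expectation is largest when the event $\{\tilde w_j=0\}$ occupies the upper tail of $\tilde d_j$. This choice does not depend on $\chi$, which proves the claim.

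For $u\ge0$ we have $[\tilde s_j-u]_+=[\tilde d_j-\tilde w_j-u]_+$. Thus $\Phi_a(\cdot)=\Phi_a(\cdot,\mathbf P^\circ)$. By (3), the integral nested plan constructed from $\mathbf P^\circ$ is a minimizer. ∎

## Appendix C. Proof of Lemma 3

Let *cut* $k$ consist of the arcs from $\{0,\dots,k-1\}$ to $\{k,\dots,K\}$. Only units of $S_k$ own arcs in this cut, and those owned by $j\in S_k$ carry total flow $v_{jk}$. Every cut therefore carries $n$. Comparing consecutive cuts shows that flow is conserved at the nodes $1,\dots,K-1$. Subtracting a path preserves conservation.

Suppose that Step 1 does not apply and node $k$ has positive inflow. The units of $L_k$ that precede its current member in $P_i$ have no flow left. If the current member had none either, it would be last in its class, and node $k$ would have no inflow. So the current member owns a positive arc into $k$. The tail of this arc is either node $0$ or a node with positive inflow.

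If any flow remains, node $K$ has positive inflow. Tracing backward from $K$ then gives the path required in Step 2. Each execution of Step 2 empties an arc, so the algorithm terminates. It also preserves integrality.

At termination, every current unit is last in its class. Step 1 has therefore been executed $J-K$ times. Each execution introduces one new unit and $K-1$ new pairs, so the number of pairs is

$$
\binom K2+(J-K)(K-1)=B(J,K).
$$

Every path crosses every cut exactly once. Let $z^k_{ij}$ be the total flow of the paths added to pool $i$ whose arc in cut $k$ is owned by $j$. Then $\sum_jz^k_{ij}=y_i$ and $\sum_iz^k_{ij}=v_{jk}$. Hence $(\mathcal P,y)$ supports $v$ and $\sum_iy_i=n$. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

Take an optimal one-pool solution $(w,n)$, and let $a$ and the nested plan $u$ be as in Lemma 2. For each $k$, choose a unit $j\in L_k$ and increase $u_{jk}$ until level $k$ sums to $n$. This changes only the last entry of that unit, so the resulting plan $v\ge u$ is nested. It is integral if $u$ is.

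Apply Lemma 3 to $v$, and staff pool $i$ with $\lceil y_i\rceil\le n$ nurses. By Assumption 1, every pool has absence rate at most $a$. By Lemmas 1 and 2, the worst-case recourse cost is at most $\Phi_a(u)$, which is the one-pool recourse cost.

The total number of pool nurses is an integer less than $n+J-K+1$. Under Assumption 2 no rounding occurs, and the total is $n$. This proves Theorem 1.

For Corollary 1, round every price down to the nearest number $p_1(1+\varepsilon)^m$ with $m\in\mathbb Z_+$. At most $1+\log_{1+\varepsilon}(p_K/p_1)$ prices remain, and $Z_1^\star$ does not increase. Apply Theorem 1 to the rounded instance. Restoring the prices multiplies the cost of any staffing by at most $1+\varepsilon$. ∎

## Appendix E. Proof of Theorem 2

**Unit sizes.** Let $r_1,\dots,r_K$ be the $K$ smallest primes greater than $J$, and put $Y=2J\max_kr_k=O(J^2\log J)$. In class $L_k$, give every unit but one the size $m_j=r_k$. Choose the remaining size so that $m(L_k)=Y$.

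A nonempty proper subset of $L_k$ has total size $br_k$ or $Y-br_k$ with $1\le b<J$, and $br_k<Y/2$. Since the $r_k$ are distinct primes greater than $J$, we obtain the following property.

$(\ast)$ If $k\ne\ell$, $A\subseteq L_k$, $A'\subseteq L_\ell$ and $m(A)=m(A')>0$, then $A=L_k$ and $A'=L_\ell$.

**The instance.** Put $\rho_k=1-\frac k{K+1}$ for $k\in[K+1]$, and

$$
\theta=\frac\varepsilon2\min_k\Delta_k,\qquad \eta=\frac\theta{Y+1},\qquad G=\sum_{k=1}^K\rho_k\Delta_k=\frac1{K+1}\sum_{k=1}^Kp_k .
$$

The demand of unit $j$ has support $[0,m_j]$ and moments $\mu_{jq}=\rho_{k(j)}m_j^q$. For $Q\ge2$ these force $\mathbb E[\tilde d_j(m_j-\tilde d_j)]=0$, so Assumption 2 holds for every $Q$.

Let $w_j$ range over $\{0,\dots,m_j\}$. Put $f_j(w)=(1-\varepsilon)w$ for $w<m_j$, $f_j(m_j)=m_j$, and $g(n)=n$. The wages are

$$
c^{\rm w}_j=\rho_{k(j)}p_{k(j)}-\theta,\qquad c^{\rm y}=G-K\theta-\eta .
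$$

They are positive because $2\theta\le p_1/(K+1)$. Staffing every unit fully leaves no shortage and costs

$$
\bar Z=Y\Big(\sum_k\rho_kp_k-K\theta\Big),
$$

so $Z_0^\star\le\bar Z$.

**One pool is cheaper.** Take $w=0$ and $Y$ pool nurses. Apply Lemma 1 with $a=0$ and $u_{jk}=m_j\mathbf 1\{k=k(j)\}$. This gives

$$
Z_1^\star\le c^{\rm y}Y+Y\sum_k\rho_kp_{k-1}=\bar Z-\eta Y<\bar Z.
$$

**A lower bound for every structure.** Fix a structure and a staffing with $n$ pool nurses in total. Let $A=\{j:w_j<m_j\}$ and $b_k=m(A\cap L_k)$. Let $\nu_k$ be the largest number of pool nurses that can be assigned, within their pools, to $A\cap L_k$ with at most $m_j$ nurses in each unit $j$. Then $\nu_k\le\min\{n,b_k\}$.

With $\tau$ uniform on $[0,1)$, set $\tilde d_j=m_j\mathbf 1\{\tau<\rho_{k(j)}\}$. For $j\in A$ set $\tilde w_j=w_j\mathbf 1\{\tau\ge\varepsilon\}$, and let all other nurses show up. This distribution lies in $\mathcal D(w,y)$.

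Units outside $A$ have no shortage. For $j\in A\cap L_k$, since $\varepsilon\le\rho_k$,

$$
c^{\rm w}_jw_j+p_k\mathbb E[\tilde s_j]=\rho_kp_km_j+(\varepsilon p_k-\theta)w_j\ge(c^{\rm w}_j+\theta)m_j .
$$

So the expected cost without the pool nurses is at least $\bar Z+\theta\sum_kb_k$.

If $\tau\ge\rho_1$, there is no demand. If $\rho_{k+1}\le\tau<\rho_k$, shortages occur only in classes $1,\dots,k$. The pool nurses then reduce the cost of temporary nurses by at most

$$
p_{k-1}n+\Delta_k\nu_k=p_kn-\Delta_k(n-\nu_k).
$$

Each of these $K$ events has probability $1/(K+1)$, and $\Delta_k/(K+1)\ge2\theta$. The expected reduction is thus at most $Gn-2\theta\sum_k(n-\nu_k)$. Adding the pool wages gives

$$
\text{cost}-\bar Z\ \ge\ \theta\Gamma-\eta n,\qquad\text{where}\quad\Gamma=\sum_k\big[(b_k-\nu_k)+(n-\nu_k)\big]\in\mathbb Z_+ .
$$

If $\Gamma\ge1$, then $n\le\nu_1+\Gamma\le(Y+1)\Gamma$, so the cost is at least $\bar Z$. A cost below $\bar Z$ therefore requires $\Gamma=0$ and $n>0$. In particular $Z_0^\star=\bar Z$.

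**Counting pairs.** Suppose that the cost is below $\bar Z$. Then $b_k=\nu_k=n>0$ for all $k$. By $(\ast)$, $A=[J]$ and $n=Y$. So for each $k$ there is a map $\sigma_k$ from the pool nurses to $L_k$ that respects the pools and sends exactly $m_j$ nurses to unit $j$.

For $k<\ell$, form a bipartite graph on $L_k\cup L_\ell$ by joining $\sigma_k(e)$ to $\sigma_\ell(e)$ for each nurse $e$. Every edge is a pair of the structure. The two sides of a connected component receive the same nurses, so they have the same positive total size. By $(\ast)$, the graph is connected. The number of pairs is therefore at least

$$
\sum_{k<\ell}\big(|L_k|+|L_\ell|-1\big)=B(J,K).
$$

This proves (a). The pairs also connect all $J$ units, which for disjoint pools forces a single pool. This proves (b). ∎

## Appendix F. Proof of Proposition 1

Put $H=K-1$, $n=J-K+1$, and $\rho_k=r^{-(k-1)}$. For $k\le H$, class $L_k$ is a single unit, called a *hub*, with size $m_j=n$ and price $r^{k-1}$. Class $L_K$ has $n$ *small* units, each with size $m_j=1$ and price $Hr^H$.

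With $\tau$ uniform on $[0,1)$, give $\tilde d_j$ the support $[0,m_j]$ and the moments of $m_j\mathbf 1\{\tau<\rho_{k(j)}\}$. Fix $w=0$, and let $g(y)=y$ and $c^{\rm y}=H$. Assumption 2 holds as in Appendix E, and $Z_0^\star=2nH$. Lemma 1, applied to $n$ pool nurses and $u_{jk}=m_j\mathbf 1\{k=k(j)\}$, gives

$$
Z_1^\star\le nH+n\sum_k\rho_kp_{k-1}=nH(1+1/r).
$$

Now fix any staffed structure. Use the demands $\tilde d_j=m_j\mathbf 1\{\tau<\rho_{k(j)}\}$, and fix one optimal integral assignment for each demand vector.

A nurse saves at most $\rho_kp_k=1$ in expectation at each hub in that nurse's pool. The nurse saves a further $\rho_Kp_K=H$ only by filling the vacancy of a small unit when $\tau<\rho_K$. After wages, a nurse who fills no such vacancy saves nothing. A nurse who fills one saves at most the number of hubs paired with that small unit. Each small unit has one vacancy, so the total net saving is at most the number of pairs consisting of a hub and a small unit.

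Meeting $T_\varphi$ requires a saving of at least $\psi nH$, which proves the bound on $\#$. Some hub is then paired with at least $\psi n$ small units. In a disjoint structure they all lie in the pool of that hub, which has at least $(\psi n)^2/2$ pairs. ∎

## Appendix G. Proof of Theorem 3

Take $u\le v$ as in Appendix D, and put $v_{jk}=0$ for $k>k(j)$. A *share* is a vector $\lambda\in[0,1]^J$ together with a positive integer $n'$ such that $\sum_j\lambda_jv_{jk}=n'$ for all $k$. Its *units* are the indices with $\lambda_j>0$. We start from the share with $\lambda\equiv1$ and $n'=n$.

Consider a share with $h$ units and $n'\ge2$, and put $n_1=\lfloor n'/2\rfloor$. The polytope

$$
\Big\{\xi\in[0,1]^h:\ \sum_j\xi_j\lambda_jv_{jk}=n_1\ \ (k\in[K]),\quad\sum_j\xi_j=hn_1/n'\Big\}
$$

contains the constant vector $n_1/n'$. It is defined by $K+1$ equations, so any vertex $\xi$ has at most $K+1$ fractional coordinates. Split the share into $((\xi_j\lambda_j)_j,n_1)$ and $(((1-\xi_j)\lambda_j)_j,n'-n_1)$.

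The two new shares have at most $h+K+1$ units in total. A new share with $n''$ nurses has at most $hn''/n'+K+1$ units. Since $n''/n'\le2/3$, induction shows that every share obtained by splitting satisfies

$$
h\le Jn'/n+3(K+1).\tag{4}
$$

Let $b=\max\{K+1,J/n\}$. If $J<b$, the single pool already meets the bound. Otherwise, let $I$ be the largest power of two not exceeding $J/b$, and split all shares for $\log_2I$ rounds. This is possible because $I\le n$.

Each final share has at most $\lceil n/I\rceil\le2n/I$ nurses. By (4), it has at most $2J/I+3(K+1)\le7b$ units. The numbers of units in the final shares sum to at most $J+(I-1)(K+1)\le2J$.

Make each final share a pool on its units, staffed with its $n'$ nurses. The number of pairs is at most $\frac12\cdot7b\cdot2J=7bJ$. The vectors $\lambda$ sum to the all-ones vector, so the assignments $\lambda_jv_{jk}$ show that these pools support $v$. They employ $n$ nurses in total. Lemmas 1 and 2 give $Z(\mathcal P)\le Z_1^\star$. ∎

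## Appendix H. Proof of Proposition 2

Let all prices equal 1 and let $g(y)=y$. Fix $w_j=1$, with $f_j(1)=1$ and $c^{\rm w}_j=0$. Each demand has support $\{0,\dots,Q+1\}$ and the first $Q$ moments of the binomial distribution with parameters $Q+1$ and $1/2$. Put $\beta=2^{-(Q+1)}$ and $c^{\rm y}=1-(Q+2)\beta>0$.

The moment equations, including total mass, have a one-dimensional kernel spanned by the vector $\big((-1)^i\binom{Q+1}i\big)_i$. So the feasible demand distributions are

$$
\mathbb P(\tilde d_j=i)=\beta\binom{Q+1}i\big(1+t(-1)^i\big),\qquad t\in[-1,1].
$$

For $u\in[0,1]$,

$$
\begin{aligned}
\mathbb E[\tilde s_j-u]_+&=\mu_{j1}-1-u+(1+u)\mathbb P(\tilde d_j=0)+u\,\mathbb P(\tilde d_j=1)\\
&=\mu_{j1}-1+\beta-c^{\rm y}u+\beta t(1-Qu).
\end{aligned}
$$

The convex function $\gamma(u)=c^{\rm y}u+\max_t\mathbb E[\tilde s_j-u]_+$ therefore equals a constant plus $\beta|1-Qu|$ on $[0,1]$. Its unique minimizer on $[0,\infty)$ is $1/Q$.

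Consider a staffed structure with $n'$ pool nurses, and let $A$ be the union of its staffed pools. Pool nurses are never absent, so merging these pools cannot increase the cost. By Lemma 2, there is $u\ge0$ with $u(A)\le n'$ such that the cost is at least

$$
\sum_{j\in A}\gamma(u_j)+(J-|A|)\gamma(0)+c^{\rm y}\big(n'-u(A)\big)\ \ge\ J\gamma(1/Q).
$$

One pool with $n=J/Q$ nurses attains the right side, which is therefore $Z_1^\star$. Equality requires $A=[J]$ and $n'=n$.

Thus at most $n$ pools cover all $nQ$ units. Assign each unit to one of these pools that contains it. By convexity, the resulting parts contain at least $n\binom Q2=\frac J2(\frac Jn-1)$ pairs. ∎

## Appendix I. Proof of Theorem 4

**(a)** Take an optimal one-pool solution $(w,n)$ and the integral nested plan $u$ of Lemma 2. Leave out the units whose entries are all zero. For each $k$, add $n-\sum_{j\in S_k}u_{jk}$ dummy units of class $k$, each with entry 1 at level $k$ and 0 at lower levels. Every level now sums to $n$.

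Form the network of Section 3.2. Each unit $j$, real or dummy, owns arcs into node $k(j)$ with total flow between 1 and $M$. For a set $A$ of units and $\ell\in[K-1]$, let $e_\ell(A)$ be outflow minus inflow at node $\ell$ on the arcs owned by $A$.

Call $A$ *balanced* if $e(A)=0$. Its entries then have the same sum $y_A$ at every level. The set of all units is balanced, so it can be partitioned into minimal nonempty balanced sets.

For each part $A$, form a pool on its real units with $y_A$ nurses, discarding parts that contain only dummies. These disjoint pools support $u$ and employ at most $n$ nurses. Lemmas 1 and 2 give $Z(\mathcal P)\le Z_1^\star$.

It remains to bound the size of a minimal balanced set $A$. List its units one at a time. Call the vector $e$ of the units listed so far the *state*, and choose the next unit as follows.

- If some coordinate is positive, take the smallest $\ell$ with $e_\ell>0$ and list a unit of class $\ell$. One remains, because the unlisted units have net inflow at node $\ell$.
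- Otherwise, list a unit of class $K$. If the highest unlisted class were some $\ell<K$, the unlisted units would have inflow but no outflow at $\ell$. That would give $e_\ell>0$, so a unit of class $K$ remains.

In one step, a coordinate falls only if it is positive and rises only if it is nonpositive, in both cases by at most $M$. Hence $-M<e_\ell\le M$ throughout.

The states before the $|A|$ steps are distinct, since a repeated state would give a nonempty proper balanced subset of $A$. So $|A|\le(2M)^{K-1}$.

Units of class $K$ are listed only at states with no positive coordinate, and there are at most $M^{K-1}$ such states. This gives $y_A\le M^K$. Each class has at most $y_A$ units in $A$, so $|A|\le KM^K$.

**(b)** Let class $L_k$ contain $(J/h)M^{k-1}$ units. Put $\rho_k=1-\frac k{K+1}$ for $k\in[K+1]$, and $\lambda_k=(\rho_k+\rho_{k+1})/2$ for $k\in[K]$. The demand of a unit in $L_k$ has support $\{M-1,M\}$ and equals $M$ with probability $\rho_k$. Fix $w=0$, and let $g(y)=y$ and $c^{\rm y}=\sum_k\Delta_k\lambda_k$.

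By Lemma 2, a pool on a set $A$ with $n$ nurses has total cost

$$
\min_{u\in U(n)}\ \sum_k\Delta_k\Big[\lambda_k\Big(n-\sum_{j\in A\cap S_k}u_{jk}\Big)+\sum_{j\in A\cap S_k}\big(\lambda_ku_{jk}+\mathbb E[\tilde d_j-u_{jk}]_+\big)\Big],
$$

where plans are restricted to $A$.

The function $u\mapsto\lambda_ku+\mathbb E[\tilde d_j-u]_+$ has successive slopes $\lambda_k-1$, $\lambda_k-\rho_{k(j)}$ and $\lambda_k$, with breakpoints at $M-1$ and $M$. Its unique minimizer is $M$ if $k(j)=k$, and $M-1$ if $k(j)>k$. Let $\gamma_{jk}$ be its minimum value, and put $\gamma_j=\sum_{k\le k(j)}\Delta_k\gamma_{jk}$.

The pool therefore costs at least $\gamma(A)$. With $b_k=|A\cap L_k|$, equality holds exactly when

$$
n=Mb_k+(M-1)\sum_{\ell>k}b_\ell\qquad\text{for all }k\in[K].\tag{5}
$$

Subtracting consecutive equations shows that (5) has a solution $n$ if and only if $b_{k+1}=Mb_k$ for all $k<K$. The whole hospital satisfies this condition, so $Z_1^\star=\gamma([J])$.

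A disjoint structure with cost at most $Z_1^\star$ must satisfy (5) in every pool. It must also satisfy (5) with $n=0$ on the set of unpooled units, so that set is empty. Every pool thus has $b_k=b_1M^{k-1}$ with $b_1\ge1$, and contains at least $h$ units. ∎
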